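# One Matrix, Many Goals: Goal-Independent Modulation around Obstacles of Any Shape in Three or More State Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Modulation of Dynamical Systems (Mod-DS) avoids obstacles by multiplying a nominal input by a state-dependent matrix that is never told the goal. Its standard convergence guarantees cover fully actuated robots among convex or star-shaped obstacles. We show that neither restriction is inherent.

Consider a bracket-generating driftless robot with state dimension at least three, a known static compact obstacle set of any shape, and a neighborhood of that set none of whose components is disconnected by it. Take a compact family of globally stabilizing nominal controllers whose goals lie outside the neighborhood and whose direction fields are distinguishable on every open set. We construct **one smooth matrix field**, equal to the identity outside the neighborhood, under which **every** controller of the family is safe and reaches its goal from almost every safe state. The field is invertible on the safe set except on a null set. With at least three inputs it can be made invertible on the whole safe set, at the cost of an arbitrarily small volume of failures in a given bounded region.

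The result covers every compact family of analytic policies with globally stable point goals, for fully actuated robots in dimension at least three and for a planar differential-drive model. We also prove that it fails in state dimension two, already for a square obstacle and two analytic policies, among matrices with nonnegative determinant. The positive results are existence theorems and give no bound on travel time.

## 1. Introduction

A safety filter is useful largely because it is modular. It is designed for the environment, and the nominal controller can then be replaced when the task changes. Control Barrier Function Quadratic Programs (CBF-QPs) provide this modularity for **safety** (Ames et al. 2019). They do not provide it for **liveness**, since the filtered robot may stop or circulate without reaching its goal (Reis et al. 2021).

Mod-DS is the simplest filter with both kinds of guarantee. It applies

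$$u=M(x)\,u_{\rm nom},\tag{1}$$

where $M$ depends on the obstacles but not on the current goal. Normal Mod-DS treats convex obstacles (Khansari-Zadeh and Billard 2012). Reference Mod-DS treats star-shaped obstacles with a linear nominal system (Huber et al. 2019).

Beyond these cases, existing methods abandon the form (1). On-manifold Mod-DS ranks geodesic rollouts by their distance to the goal (Fourie et al. 2024). Xue and Figueroa (2025) relate Mod-DS to CBF-QPs and insert this guidance into a quadratic program in order to handle underactuation and input limits. Their comparison raises a basic question. **Is access to the goal necessary for liveness around general obstacles, or can a fixed matrix field suffice?**

The question is not settled by the existence of a good feedback for each goal. Changing the goal from $x_1^*$ to $x_2^*$ changes the field $M(x)(x^*-x)$ by $M(x)(x_2^*-x_1^*)$. All goals therefore share one affine family of vector fields. A route built for one goal acts on the trajectories of every other goal, and must trap almost none of them.

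The contributions of this paper are the following.

1. In state dimension $d\ge3$, under the assumptions of Section 3.3, one smooth modulation gives safety and almost global convergence for an entire compact family of nominal controllers (Theorem 5.1). It allows nonholonomic constraints and never increases the input norm.
2. With at least three inputs, a variant has no undesirable equilibria in the safe set. It fails on an arbitrarily small volume of a given bounded region, uniformly over the family (Theorem 5.2).
3. For $d=2$ the conclusion is false, even for two analytic policies and a convex obstacle, among modulations with $\det M\ge0$ (Theorem 6.1).

**Paper Organization.** Section 2 reviews related work. Sections 3 and 4 give the setting and the classical tools. Sections 5 and 6 state the positive and negative results, and Section 7 discusses their limits. The proofs are in the appendices.

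## 2. Related Work

Navigation functions achieve almost global convergence in general smooth free spaces, but are built for a specified goal (Koditschek and Rimon 1990). Hybrid feedback handles nonconvex planar obstacles using the goal and discrete memory (Sawant et al. 2023). Rotational avoidance treats nonlinear policies and trees of star-shaped obstacles through a nonlinear operation that uses the attractor (Huber et al. 2023). Circulation constraints remove equilibria of CBF-QPs (Gonçalves et al. 2023), and Vats et al. (2026) build a reachability certificate for a given motion policy. The closest results for a fixed matrix remain those of Khansari-Zadeh and Billard (2012) and Huber et al. (2019).

Known topological obstructions concern the existence of a single safe or stabilizing feedback (Kvalheim and Koditschek 2021; Mestres and Cortés 2024; de Sa and Ames 2026). Our planar obstruction instead concerns the compatibility of two closed loops that share a matrix.

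Three earlier ideas enter the proofs. Leaving an obstacle near its point of greatest progress comes from the Bug1 algorithm (Lumelsky and Stepanov 1987). Obtaining almost-everywhere arrival from the sign of a divergence follows Rantzer (2001), and is related to nonholonomic mass transport (Khesin and Lee 2009). The planar argument uses the one-way crossing property of rotated vector fields (Duff 1953).

**We know of no earlier result** in which a fixed matrix field serves a continuum of goals around obstacles of arbitrary shape.

## 3. Problem Statement

### 3.1 Robot Dynamics

The state space is $\mathcal X=\mathbb R^{d-q}\times\mathbb T^q$, a product of lines and circles. The robot obeys

$$\dot x=g(x)u,\qquad u\in\mathbb R^p.\tag{2}$$

The fully actuated case is $g=I$. A vector field of the form $g(x)u(x)$ is called *horizontal*.

### 3.2 Safety & Liveness

The obstacle set $\mathcal O$ is nonempty and compact, with no regularity assumed. The safe set is $\mathcal C=\mathcal X\setminus\mathcal O$. A nominal controller $k:\mathcal X\to\mathbb R^p$ has a compact goal set $G_k$, such as a point or a position with arbitrary heading. Its modulated closed loop is

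$$\dot x=g(x)M(x)k(x).\tag{3}$$

A trajectory is *safe* if it stays in $\mathcal C$, and *live* if its distance to $G_k$ tends to zero. An *undesirable equilibrium* is an equilibrium in $\mathcal C\setminus G_k$.

### 3.3 Scope & Assumptions

**Assumption 3.1 (Controllability).** The columns $g_1,\dots,g_p$ of $g$ are smooth and pointwise independent. Together with their iterated Lie brackets, they span every tangent space.

**Assumption 3.2 (Modulation Zone).** The filter may act only in a bounded open set $U\supset\mathcal O$. For every component $U_i$ of $U$, the set $U_i\setminus\mathcal O$ is connected.

In $\mathbb R^d$, every bounded open neighborhood of $\mathcal O$ qualifies when $\mathcal C$ is connected (Appendix C.3). The zone can then be arbitrarily thin.

**Assumption 3.3 (Nominal Family).** The set $\mathcal K$ consists of smooth controllers and is compact for locally uniform $C^1$ convergence. Moreover:

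- **(a)** For each $k\in\mathcal K$, the set $G_k$ is disjoint from $U$ and is globally asymptotically stable for $\dot x=gk$.
- **(b)** If $k,k'\in\mathcal K$ are linearly dependent at every point of a nonempty open set, then they have the same zeros and $k/\|k\|=k'/\|k'\|$ elsewhere.

The field $M$ may depend on $g$, $\mathcal O$, $U$ and the family $\mathcal K$. It may not depend on the member $k$ that is running.

### 3.4 Notations

Smooth means $C^\infty$. Matrix norms are operator norms, and $GL^+(p)$ is the group of matrices with positive determinant. *Volume* and *area* mean $d$-dimensional and $(d-1)$-dimensional measure. Appendix A lists the recurring symbols.

## 4. Preliminaries

### 4.1 Mod-DS and the Barrier Condition

Classical Mod-DS makes the normal component of $Mu_{\rm nom}$ vanish on the obstacle boundary. Our smooth fields satisfy the stronger condition $M=0$ on $\mathcal O$. On bounded sets this gives $\|\dot x\|\le c\,h(x)$, where $h=\operatorname{dist}(\cdot,\mathcal O)$. Hence $\dot h\ge-c\,h$ almost everywhere along trajectories, which is the barrier inequality with a linear rate. Safety is therefore automatic, and the work lies in liveness.

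### 4.2 Classical Tools

- **(F1) Chow–Rashevskii theorem** (see Montgomery 2002). Under Assumption 3.1, any two points of a connected open set are joined within it by finitely many integral arcs of the fields $\pm g_i$.
- **(F2) Converse Lyapunov theorem** (Wilson 1969). A compact globally asymptotically stable set of a smooth field is the zero set of a smooth proper nonnegative function whose derivative along the field is negative off that set.
- **(F3) Flux formula.** Let $X$ have flow $\Phi_t$, and let $S$ be a hypersurface with unit normal $\mathbf n$. The map $(z,t)\mapsto\Phi_t(z)$, $z\in S$, has Jacobian $|X\cdot\mathbf n|\exp\int_0^t\operatorname{div}X$. If $|\operatorname{div}X|\le L$ along the relevant trajectories, the states reaching $S'\subset S$ within time $T$ thus have volume at most $Te^{LT}\int_{S'}|X\cdot\mathbf n|$. In particular, the states whose trajectories meet $S$ tangentially, or in a given set of area zero, form a null set.
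- **(F4) One-way crossing** (Bony 1969). If a locally Lipschitz field points weakly toward one side of a $C^1$ hypersurface at each of its points, its trajectories cannot cross from that side to the other.
- **(F5) Extension and approximation** (see Hirsch 1976). An orientation-preserving smooth embedding of a closed disc in $\mathbb R^2$ extends to a diffeomorphism of $\mathbb R^2$. Every smooth diffeomorphism of $\mathbb R^2$ can be approximated in the strong $C^1$ topology by real-analytic diffeomorphisms.

## 5. Goal-Independent Modulation in Three or More Dimensions

### 5.1 Theoretical Guarantees

**Theorem 5.1 (One Matrix for a Whole Family).** *Let $d\ge3$ and let Assumptions 3.1–3.3 hold. There is a smooth field $M:\mathcal X\to\mathbb R^{p\times p}$ such that:*

1. *$M=0$ on $\mathcal O$, $M=I$ outside a compact subset of $U$, and $\|M\|\le1$ everywhere;*
2. *$\det M>0$ on $\mathcal C$, except on a relatively closed null set where $M=0$;*
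3. *for every $k\in\mathcal K$, the trajectory of (3) is safe from every initial state in $\mathcal C$ and live from almost every such state.*

**Proof:** See Appendix C.1. ∎

Each goal remains asymptotically stable, since $M=I$ near it. The bound $\|M\|\le1$ preserves any Euclidean bound on the nominal input.

**Theorem 5.2 (Full-Rank Modulation).** *Assume in addition that $p\ge3$. Let $A\subset\mathcal X$ be bounded and let $\delta>0$. There is a smooth $M$ satisfying property 1, with $\det M>0$ on all of $\mathcal C$, such that for every $k\in\mathcal K$:*

- *all trajectories from $\mathcal C$ are safe, and there are no undesirable equilibria;*
- *the initial states in $A\cap\mathcal C$ whose trajectories are not live lie in a set of volume less than $\delta$.*

**Proof:** See Appendix C.2. ∎

Call a set of real-analytic vector fields on a Euclidean space an *analytic policy family* if it is compact for locally uniform $C^1$ convergence and each member has a globally asymptotically stable equilibrium. The fields $x^*-x$, with $x^*$ in a compact set, form one example.

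**Corollary 5.3 (Fully Actuated Robots).** *Let $g=I$ on $\mathbb R^d$ with $d\ge3$. Let $\mathcal O$ be compact with connected complement, and let $U$ be any bounded open neighborhood of $\mathcal O$. Theorems 5.1 and 5.2 apply to every analytic policy family whose goals lie outside $U$.*

The shifted differential-drive model used by Xue and Figueroa (2025) has position $y\in\mathbb R^2$, heading $\theta$ and dynamics

$$\dot y=P(\theta)\begin{pmatrix}v\\ \omega\end{pmatrix},\qquad\dot\theta=\omega,\qquad P(\theta)=\begin{pmatrix}\cos\theta&-a\sin\theta\\ \sin\theta&a\cos\theta\end{pmatrix},\quad a>0.\tag{4}$$

**Corollary 5.4 (Differential-Drive Robots).** *Consider a compact planar obstacle set with connected complement, a bounded open neighborhood of it, and a planar analytic policy family whose goals lie outside that neighborhood. Theorem 5.1 applies to (4) with the nominal controllers $k=P(\theta)^{-1}f(y)$, where $f$ ranges over the family. One $2\times2$ field $M(y,\theta)$ therefore brings the robot safely to each goal position from almost every safe pose.*

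**Proof of both corollaries:** See Appendix C.3. ∎

### 5.2 Outline of the Construction

We begin with an inflated obstacle and repeatedly drill thin tunnels through its safe part. In longitudinal and transverse coordinates $(s,w)$, the dynamics in a tunnel are

$$\dot s=b\cdot k,\qquad\dot w=\mu Hk.$$

Away from the ends, $\mu$ is a small multiple of the tunnel width. If $b\cdot k$ has a positive lower bound, the robot is carried through. If $b\cdot k$ comes close to zero, the robot leaves through the side wall, so a tunnel cannot trap it.

The vector $b$ varies along the tunnel so as to apply finitely many sign tests to $k$. Only controllers for which the exit makes definite progress can pass all the tests. Trajectories that leave through side walls are collected by later tunnels. In the limit, the undrilled part of the safe set has volume zero. Dimension three is needed so that tunnels do not separate the remaining region.

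## 6. A Planar Obstruction

**Theorem 6.1 (Failure in the Plane).** *Let $g=I$ on $\mathbb R^2$, $\mathcal O=[-0.9,0.9]^2$ and $U=(-1,1)^2$. There are two real-analytic fields $f_1,f_2$, each with a globally asymptotically stable equilibrium outside $\overline U$, with the following property. Let $M$ be locally Lipschitz, with $\det M\ge0$ on $\mathcal C$ and $M=I$ outside $U$. Then for at least one $i\in\{1,2\}$, no trajectory of $\dot x=Mf_i$ that starts sufficiently far from the origin is both safe and live.*

**Proof:** See Appendix D. ∎

A continuous full-rank modulation that equals $I$ somewhere has positive determinant on the connected set $\mathcal C$, so it meets the determinant condition. So do fields satisfying property 2 of Theorem 5.1. The hypothesis $d\ge3$ is therefore sharp. By Corollary 5.4, the heading angle of a differential-drive robot already supplies the missing dimension.

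## 7. Discussion and Future Directions

Under our assumptions, star-shapedness, linear nominal dynamics and full actuation are unnecessary for modulation in three or more state dimensions. In the plane, a fixed matrix of nonnegative determinant is provably insufficient in general. This gives a rigorous reason to use richer filters there, such as those of Xue and Figueroa (2025).

The construction needs a known static environment. Its matrix oscillates on fine scales and may slow the robot greatly, and we prove no robustness to noise. We leave two questions open. Can full rank on all of $\mathcal C$ be combined with almost-everywhere liveness? Does the planar obstruction persist when the nominal fields are restricted to $x^*-x$?

## Appendix A. Variable Dictionary

| Variable | Description |
|---|---|
| $N=N_1\cup\dots\cup N_n$ | Initial inflated obstacles |
| $D=D_1\cup\dots\cup D_n$ | Part of $N$ not yet drilled |
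| $R$ | Closed set on which the modulation has been fixed |
| $W_k$, $m_i(k)$ | Progress function and its minimum on $N_i$ |
| $\Theta_j\subset\mathcal A_j$ | Controllers that tunnels of type $j$ are built to carry, and those they may carry |
| $E_{ji}$ | Exit window of type $j$ on $\partial N_i$ |
| $B_l$, $b_l$ | Test balls and test vectors |
| $(s,w)$, $\rho$ | Tunnel coordinates and half-width |

## Appendix B. Supplementary Lemmas for the Construction

Throughout this appendix, $d\ge3$ and Assumptions 3.1–3.3 hold. In particular $p\ge2$.

### B.1 Cubical Sets

A *cubical set* is a finite union of closed dyadic cubes, with circle coordinates scaled to have period one. Its boundary consists of finitely many open flat faces and a set of area zero. We use two elementary facts.

**(T1) Removal.** Let $\Omega$ be connected and open, and let $K$ be relatively closed in it. If $K$ has an open neighborhood $V\subset\Omega$ with $V\setminus K$ connected, then $\Omega\setminus K$ is connected, because paths can be rerouted through $V\setminus K$.

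This lets us remove finitely many disjoint closed balls. It also lets us remove disjoint embedded solid cylinders whose ends lie in $\Omega$ or on flat faces of $\partial\Omega$, since the shell around a cylinder is connected when $d\ge3$.

**(T2) Rounding.** Let $\Omega$ be connected, open and bounded. Let $F$ be compact and disjoint from $\Omega$, with $\Omega\cup F$ open and different from $\mathcal X$. For every compact $K\subset\Omega\cup F$ there is a cubical set $D\subset\Omega\cup F$ such that $K\cup F\subset\operatorname{int}D$ and $\operatorname{int}D\setminus F$ is connected.

To see this, first take a cubical $D_0\subset\Omega\cup F$ with $K\cup F$ in its interior. Every component of $\operatorname{int}D_0\setminus F$ accumulates on $\partial D_0$, since otherwise it would be open and closed in $\Omega$. Choose a compact connected subset of $\Omega$ containing $\partial D_0$, and add to $D_0$ all sufficiently fine cubes meeting it. The same argument allows us to adjoin finitely many prescribed cubes whose interiors lie in $\Omega$.

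Let $U_1,\dots,U_n$ be the components of $U$ that meet $\mathcal O$. By (T2), choose cubical sets $N_i\subset U_i$ with $\mathcal O\cap U_i\subset\operatorname{int}N_i$ and $\operatorname{int}N_i\setminus\mathcal O$ connected. Put $N=\bigcup N_i$.

### B.2 Exits and Tests

Choose a smooth $\zeta\ge0$ with compact support in $U$, and $\eta>0$, such that $\zeta=1$ within distance $2\eta$ of $N$ and distinct $N_i$ are more than $2\eta$ apart.

For every bounded set $A$ there is a time $T_A$ such that all nominal trajectories from $A$, for all $k\in\mathcal K$, stay in a common compact set and avoid $\operatorname{supp}\zeta$ after time $T_A$. Indeed, take the function $V$ of (F2) for one controller, and levels $0<c<\min_{\operatorname{supp}\zeta}V$ and $c'>\max(c,\sup_AV)$. For all nearby controllers, $V$ decreases at a uniform rate on $\{c\le V\le c'\}$. Compactness of $\mathcal K$ gives the claim.

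Define

$$W_k(x)=\int\zeta\,d\ell,\qquad m_i(k)=\min_{N_i}W_k,$$

where the integral is with respect to arclength along the forward nominal trajectory from $x$. These quantities are finite and continuous in $(k,x)$. The function $W_k$ is nonincreasing along nominal trajectories.

A point $z$ in an open face of $N_i$ is an *exit* for $k$ if:

- $g(z)k(z)$ points strictly out of $N_i$;
- the nominal trajectory from $z$ avoids $N$ for arclengths in $(0,2\eta]$;
- $W_k(z)<m_i(k)+\eta$.

This is an open condition on $(k,z)$, and it depends only on the zeros and direction field of $k$. If the nominal trajectory from an exit meets $N$ again at $z'$, then

$$W_k(z')\le W_k(z)-2\eta<m_i(k)-\eta.\tag{5}$$

Every $k$ has an exit on every $N_i$. Choose $x\in\operatorname{int}N_i$ with $W_k(x)<m_i(k)+\eta$. By (F3), we may assume that its trajectory meets $\partial N$ only transversally in open faces. Its last point in $N_i$ is an exit.

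**Lemma B.1 (Finite Tests).** *There are finitely many compact sets $\Theta_j$ covering $\mathcal K$, with controllers $k_j\in\Theta_j$ and sets $\mathcal A_j$ satisfying $\Theta_j\subset\mathcal A_j\subset\mathcal K$, as follows. For each $j$ and $i$ there is a closed disc $E_{ji}$ in an open face of $N_i$, and there are finitely many disjoint closed balls $B_l\subset\operatorname{int}N_i\setminus\mathcal O$ with vectors $b_l\in\mathbb R^p$, such that:*

1. *every point of $E_{ji}$ is an exit for every $k\in\mathcal A_j$;*
2. *every $k\in\Theta_j$ satisfies $k_j\cdot k>0$ on $N$ and $b_l\cdot k>0$ on each $B_l$;*
3. *every $\tilde k\in(\mathcal K\setminus\mathcal A_j)\cup(-\mathcal K)$ satisfies $b_l\cdot\tilde k<0$ throughout some $B_l$.*

**Proof.** Fix $k_0\in\mathcal K$, and choose on each $N_i$ a small closed disc of exits for $k_0$. Let $\mathcal A$ be the set of controllers in $\mathcal K$ for which all points of these discs are exits. It is relatively open and contains every member with the same zeros and direction field as $k_0$.

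Fix $i$, and let $\tilde k$ belong to the compact set $(\mathcal K\setminus\mathcal A)\cup(-\mathcal K)$. By Assumption 3.3(b), there is $z\in\operatorname{int}N_i\setminus\mathcal O$ at which the nonzero vectors $\tilde k(z)$ and $k_0(z)$ have different directions. Hence some $b$ satisfies $b\cdot k_0(z)>0>b\cdot\tilde k(z)$.

By compactness, finitely many such pairs $(z_l,b_l)$ suffice for all $\tilde k$, with a uniform margin. Perturb the $z_l$ to be distinct and take small balls around them. Property 2 then holds on a compact neighborhood of $k_0$ in $\mathcal A$. Finitely many of these neighborhoods cover $\mathcal K$. ∎

The centers of all windows $E_{ji}$ and all test balls are called *marked points*. There are finitely many of them.

### B.3 Admissible Pairs

Let $R\supset\mathcal X\setminus\operatorname{int}N$ be closed. Let $M$ be a smooth $GL^+(p)$-valued field defined near $R$, with $M=I$ outside $N$. The pair $(R,M)$ is *admissible* if there is $T$ such that, for all $k\in\mathcal K$, every trajectory segment $x:[0,t]\to R$ of (3) satisfies:

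- **(A1)** if $x(0),x(t)\in N$, then $t\le T$;
- **(A2)** if $x(0)\in\partial N$ and $x(t)\in N_i$, then $m_i(k)<W_k(x(0))+\eta$.

By (5) and (A2), a segment that leaves $N_i$ through an exit can afterwards meet $N_{i'}$ only if

$$m_{i'}(k)<m_i(k).\tag{6}$$

**Lemma B.2 (Thickening).** *If $(R,M)$ is admissible, so is $(R^+,M)$ for every sufficiently thin closed metric neighborhood $R^+$ of $R$.*

**Proof.** Excursions outside $N$ between two visits last at most $T_N$. A segment with endpoints in $N$ and duration above $T+1+T_N$ is therefore in $N$ at some time in $[T+1,T+1+T_N]$. Suppose such segments existed in arbitrarily thin neighborhoods of $R$. Truncating them at those times and passing to a limit of initial states, controllers and durations would contradict (A1).

Durations are thus uniformly bounded. Violations of (A2) would likewise converge to a violation in $R$. ∎

A *stage* is a pair $(D,M)$, with $D=\bigcup D_i$ and $D_i\subset N_i$ cubical, such that:

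- **(S1)** $\operatorname{int}D$ contains $\mathcal O$ and all test centers, and each $\Omega_i=\operatorname{int}D_i\setminus\mathcal O$ is connected;
- **(S2)** near every window center, $D$ coincides with $N$ and $M=I$;
- **(S3)** $(\mathcal X\setminus\operatorname{int}D,M)$ is admissible.

The pair $(N,I)$ is a stage.

### B.4 Transport to a Window

Let $(s,w)$ be flow-box coordinates for a nonvanishing horizontal field, with volume element $\kappa\,ds\,dw$. For smooth functions $\varphi$ and $\psi$, the following field is horizontal:

$$Y=\kappa^{-1}\varphi(s)\psi(w)\,\partial_s,\qquad\operatorname{div}Y=\kappa^{-1}\varphi'(s)\psi(w).\tag{7}$$

**Lemma B.3 (Sink Fields).** *Let $\Omega$ be connected and open, $B\subset\Omega$ nonempty and open, and $K\subset\Omega$ compact. There is a smooth horizontal field $X$, compactly supported in $\Omega$, with $\operatorname{div}X\ge0$ off $B$ and $\operatorname{div}X>0$ on $K\setminus B$.*

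**Proof.** Consider the convex cone of smooth horizontal fields with compact support in $\Omega$ and nonnegative divergence off $B$. Let $V$ be the union of $B$ and the points where some field in this cone has positive divergence. The set $V$ is open. Taking finite sums proves the conclusion for every compact $K\subset V$.

Suppose an embedded integral arc of $\pm g_i$ in $\Omega$ leads from $x$ to $x'\in V$. Use (7) in a thin flow box around it. Take compactly supported $\varphi$ and $\psi\ge0$ with $\varphi'\psi>0$ at $x$, and with $\varphi'\ge0$ except near $x'$. Then $\operatorname{div}Y(x)>0$, and $\operatorname{div}Y\ge0$ outside a compact subset of $V$.

Adding a large multiple of the field already obtained for that compact set shows that $x\in V$. By (F1), $V=\Omega$. ∎

Fix a stage. A *box* in $D_i$ is a smoothly embedded cylinder $[0,1]\times Q$, with $Q$ a closed $(d-1)$-ball, whose coordinate field $\partial_s$ is horizontal. Its base $\{s=0\}$ lies in an open face of $D_i$. Its top $\{s=1\}$ lies in $\Omega_i$ or in an open face, and the remainder lies in $\Omega_i$. Its *lines* are the curves $w=\text{const}$.

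**Lemma B.4 (Transport).** *Fix $i$ and $j$. Let $\Sigma$ be a relatively open subset of the open faces of $D_i$, at each point of which some horizontal vector is transverse to the face. Prescribe a neighborhood of each marked point belonging to $(j,i)$. There are finitely many disjoint boxes such that:*

- *their bases lie in $\Sigma$ and cover it up to arbitrarily small area;*
- *every line visits the prescribed neighborhood of every test center of $(j,i)$;*
- *their tops lie in $E_{ji}$, within the prescribed neighborhood of its center;*
- *they avoid all marked points.*

**Proof.** Start with very short boxes over disjoint discs that nearly cover $\Sigma$ and avoid the marked points. We prolong them to one target at a time, losing arbitrarily little base area at each step. Let $\Omega$ be $\Omega_i$ minus the current boxes. It is connected by (T1).

*Reaching a test center.* Let $B\subset\Omega$ be a small ball around it. Extend each box slightly beyond its top, and use (7) with $\psi>0$ exactly on $\operatorname{int}Q$. Take $\varphi=1$ until just beyond the top, and then cut it off. The sum $Y_0$ of these fields has negative divergence only within a compact set $K\subset\Omega$.

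With $X$ from Lemma B.3 and $c$ large, the field $Y_0+cX$ has nonnegative divergence in $\Omega_i\setminus B$. Its trajectories from the open bases first follow the old lines. They then remain in $\Omega_i$, because the field points inward on the open bases and vanishes on the rest of $\partial\Omega_i$. In particular they never return to a base, so the flow map from base points and times is injective.

Consider the base points whose trajectories never meet $B$. By (F3), the Jacobian along each of these trajectories is at least its positive initial value. If these points had positive area, they would sweep out infinite volume in a bounded set. Hence almost every trajectory reaches $B$.

Discard the finitely many trajectories through marked points. Every remaining successful base point has a neighborhood that is carried into $B$ at a common time while avoiding the marked points. By the Vitali covering theorem, finitely many disjoint closed discs in such neighborhoods cover nearly all the base area. Their flow cylinders are the new boxes.

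*Reaching the window.* Near its center, take flow-box coordinates for $gk_j$ in which the window is $\{s=0\}$ and $D_i$ is $\{s\le0\}$. Use (7) with $\psi\ge0$ and with $\varphi$ nondecreasing from zero. This gives a field $Y_1$ on $D_i$, supported near the center and away from the current boxes. Its divergence is nonnegative, and is positive on the closure of some ball $B$ with $\overline B\subset\Omega$.

Form $Y_0+cX$ for this $B$ as before, and add a large multiple of $Y_1$. The divergence is now nonnegative throughout $\Omega_i$. Trajectories can leave only transversally through the window, and the same volume argument shows that almost all of them do.

The arrival time is locally a smooth function of the base point. Discard trajectories through marked points, select discs as before, and rescale the arrival time to one. ∎

### B.5 Drilling

**Lemma B.5 (Drilling).** *Let $(D,M)$ be a stage, $j$ an index, $A$ a bounded set and $\delta>0$. There is a stage $(D',M')$ with*

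$$D'\subset D,\qquad M'=M\ \text{ outside }D,\qquad\operatorname{vol}(D'\setminus\mathcal O)<\delta,$$

*and with the following property. For each $k\in\Theta_j$, outside an exceptional set of volume less than $\delta$, every initial state in $A\setminus D$ satisfies one of two alternatives. Either its trajectory never meets $D$, or it is **served**: it first meets $D$ in some $D_i$ and continues under $M'$ to $E_{ji}$ without meeting $D'$.*

**Proof.** Put $R=\mathcal X\setminus\operatorname{int}D$, and fix $R^+$ as in Lemma B.2.

**Step 1: Boxes.** A trajectory from $A\setminus D$ that meets $D$ first does so within time $T_A+T$, inside a fixed compact set. By (F3), it suffices to serve all first arrivals except those through a part of $\partial D$ with sufficiently small inward flux, uniformly in $k\in\Theta_j$.

Let $\Sigma$ be the set of points in open faces where $gMk$ points strictly into $D$ for some $k\in\Theta_j$. The rest of $\partial D$ carries no inward flux for these controllers. Around each test center of type $j$, choose a cutoff $\chi_l$ with values in $[0,1]$, supported in $B_l\cap\operatorname{int}D$ and equal to one near the center.

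Apply Lemma B.4 in each $D_i$. We require that every line enter the interior of $\{\chi_l=1\}$ for every test of $(j,i)$, that $M=I$ near the tops, and that the uncovered area of $\Sigma$ be small. The next three steps are carried out in each box.

**Step 2: Longitudinal motion.** Write $\partial_s=gu_0$ and $c=g^\top\nabla s$, so that $c\cdot u_0=1$. Near the ends, the old dynamics give $\dot s=b_{\rm old}\cdot k$ with $b_{\rm old}=M^\top c$. Fix $\gamma>0$ so small that the base points with $0\le b_{\rm old}\cdot k<\gamma$ carry little flux, uniformly in $k$.

Let $\chi(s)\in[0,1]$ equal one near both ends and be supported in short end zones disjoint from the supports of the $\chi_l$. Set

$$b=\chi\,b_{\rm old}+\sum_l\chi_l\,b_l+\Big(1-\chi-\sum_l\chi_l\Big)k_j.$$

At each base point, $b_{\rm old}\cdot k>0$ for some $k\in\Theta_j$. At the top, this holds for all $k\in\Theta_j$. For short enough end zones, Lemma B.1(2) therefore gives two conclusions. First, $b$ never vanishes. Second, there is $\gamma_1>0$ such that, for $k\in\Theta_j$,

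$$b\cdot k\ge\gamma\ \text{ at }(0,w)\quad\Longrightarrow\quad b\cdot k\ge2\gamma_1\ \text{ at }(s,w)\text{ for all }s.\tag{8}$$

For nonzero $b$ and $c$, the set $\{F\in GL^+(p):F^\top c=b\}$ is nonempty and connected; it is diffeomorphic to $GL^+(p-1)\times\mathbb R^{p-1}$. These sets form a bundle over the box. Since $Q$ is contractible, there is a smooth section $\widetilde M$ equal to $M$ near both ends.

Define $H=dw\circ g\widetilde M$. The map $v\mapsto(b\cdot v,Hv)$ is injective. Hence, uniformly over the box and $k\in\mathcal K$, the functions $b\cdot k$ and $Hk$ are $L$-Lipschitz in $(s,w)$ and satisfy

$$c_0\le|b\cdot k|+\|Hk\|\le C_0\tag{9}$$

for some positive constants $L,c_0,C_0$.

**Step 3: Tunnels.** Fix a small $\sigma>0$ and put $c_1=\sigma\gamma_1/(2C_0)$. For small $\rho$, take all closed cubes of half-side $\rho$ contained in $\operatorname{int}Q$ with centers on a grid of spacing $2(1+\sigma)\rho$. The cylinders over these cubes are the *tunnels*. The concentric cubes of half-side $(1-\sigma)\rho$ cover all but an arbitrarily small part of $Q$ when $\sigma$, and then $\rho$, are small.

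Call $\{s\le\rho^{3/2}\}$ and $\{s\ge1-\rho^{3/2}\}$ the *end layers* of a tunnel. Choose a smooth $\mu(s)\in[c_1\rho,1]$ that equals one in the end layers and equals $c_1\rho$ on $[2\rho^{3/2},1-2\rho^{3/2}]$. With the projection $\Pi=u_0c^\top$, define on each tunnel

$$M'=\big(\Pi+\mu(I-\Pi)\big)\widetilde M.\tag{10}$$

This matrix has positive determinant, and it produces the dynamics

$$\dot s=b\cdot k,\qquad\dot w=\mu Hk.\tag{11}$$

For small $\rho$, the end layers lie in $R^+$ and $M'=M$ on them. Also, each tunnel has a full cross-section inside $\{\chi_l=1\}$ for every test of $(j,i)$.

Suppose $k\in\Theta_j$ enters an inner cube with $b\cdot k\ge\gamma$. By (8), $\dot s\ge\gamma_1$ throughout the tunnel when $\rho$ is small. The total transverse displacement is at most

$$\frac{C_0}{\gamma_1}\int_0^1\mu\,ds\le\frac{C_0}{\gamma_1}\big(c_1\rho+4\rho^{3/2}\big)<\sigma\rho.$$

The trajectory therefore reaches the window. These entries account for all but an arbitrarily small inward flux, uniformly on $\Theta_j$, as Step 1 requires.

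**Step 4: All other trajectories.** Let $k\in\mathcal K$ be arbitrary. A *stay* is a maximal time interval that a trajectory segment spends in one tunnel. Put $C_1=4\sqrt d/c_0$ and $T_1=2C_1/c_1$.

Suppose $|b\cdot k|\le\rho$ at some time $t_0$ of a stay. During the stay,

$$|\dot s|\le\rho+L\big(|s-s(t_0)|+2\sqrt d\,\rho\big).$$

For its times with $|t-t_0|\le T_1$, Gronwall's inequality gives

$$|s-s(t_0)|+|\dot s|\le C_2\rho,$$

with $C_2$ independent of $\rho$. By (9), for small $\rho$ the vector $Hk$ has component at least $c_0/2$ along one fixed unit vector at all these times. The cross-section has diameter at most $2\sqrt d\,\rho$, so (11) gives

$$\int\mu\,dt\le C_1\rho.$$

Since $\mu\ge c_1\rho$, these times span at most $T_1/2$, and so they make up the entire stay. Moreover, the time spent in the end layers is at most $C_1\rho$. During that time $s$ changes by at most $C_1C_2\rho^2<\rho^{3/2}$. **If such a stay touches an end of the tunnel, it is thus confined to that end layer.**

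In every other stay, $|\dot s|>\rho$. Then $s$ is strictly monotone and the duration is at most $1/\rho$.

Suppose a stay joins the two ends. It is of the second kind, so $b\cdot k$ has a constant sign $\epsilon\in\{\pm1\}$. The stay passes through every test ball at a place where $b=b_l$. Lemma B.1(3), applied to $\epsilon k$, forces $\epsilon=+1$ and $k\in\mathcal A_j$. **Every complete crossing therefore ends at a point of $\partial N_i$ that is an exit for the running controller.**

**Step 5: Admissibility.** Fix $\rho$ small enough for all boxes. In $\bigcup\Omega_i$ minus the tunnels, choose finitely many disjoint closed balls that avoid the marked points and cover all but volume less than $\delta$. Put $M'=I$ near these balls and $M'=M$ near $R$.

Let $R'$ be the union of $R$, the tunnels and the balls. Formula (10) extends slightly beyond the tunnels and agrees with $M$ near their ends. Hence $M'$ is smooth near $R'$.

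The balls are isolated components of $R'$, and segments in them last at most $T_N$. Consider any other segment in $R'$. Call a stay *new* if it is not confined to an end layer. Tunnels meet $R$ only at their ends. By Step 4, a new stay is therefore the initial part of the segment, its final part, or a complete crossing. Between new stays, the segment is a trajectory of the old field in $R^+$.

By Step 4 and (6), after a complete crossing in $N_i$, all components met before or at the start of the next new stay have strictly smaller value of $m$. There are thus at most $n$ complete crossings and at most $n+2$ new stays. All stays have uniformly bounded duration. The intervening pieces are bounded by (A1) for $R^+$. This proves (A1) for $R'$.

For a segment starting on $\partial N$, property (A2) for $R^+$ applies up to the first new stay. That stay is either final or a complete crossing, and all components met afterwards have smaller $m$. This proves (A2) for $R'$.

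**Step 6: Rounding.** By Lemma B.2, $M'$ is admissible on a thin closed neighborhood $R''$ of $R'$. By (T1), $\Omega_i$ minus the tunnels and balls is connected.

Apply (T2) to this set, with $F=\mathcal O\cap N_i$. Let $K$ contain the test centers and the closure of $D_i\setminus R''$, and adjoin the sufficiently fine cubes of $D_i$ that contain window centers. The resulting cubical sets $D_i'\subset D_i$ avoid all tunnels and balls and satisfy (S1) and (S2). They also satisfy

$$R'\subset\mathcal X\setminus\operatorname{int}D'\subset R''.$$

Thus (S3) holds. The volume bound follows from the choice of balls, and Step 3 gives the serving property. ∎

## Appendix C. Supplementary Proofs of the Positive Results

### C.1 Proof of Theorem 5.1

Start from $(D^0,M^0)=(N,I)$, and let $j(r)$ cycle through the finitely many indices $j$. Obtain $(D^{r+1},M^{r+1})$ from $(D^r,M^r)$ by Lemma B.5, with index $j(r)$, tolerance $2^{-r-1}$, and $A$ the ball of radius $r+1$ about a fixed point.

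The compact set $Z=\bigcap_rD^r$ contains $\mathcal O$, and $Z\setminus\mathcal O$ is null. The fields $M^r$ agree successively outside $D^r$. They define a smooth field $M^\infty:\mathcal X\setminus Z\to GL^+(p)$ equal to $I$ outside $N$.

Fix $k\in\mathcal K$ and choose $j$ with $k\in\Theta_j$. By the Borel–Cantelli lemma, almost every $x\in\mathcal C$ lies outside $Z$ and belongs to only finitely many exceptional sets of steps with $j(r)=j$. At every sufficiently late step of that type, its trajectory either never meets $D^r$ or is served.

A served trajectory leaves a component $N_i$ through an exit. If it is served again at a later step, it has meanwhile met a component $N_{i'}$ while remaining in that step's admissible set. By (6), $m_{i'}(k)<m_i(k)$. It can therefore be served at most $n$ times.

Hence the trajectory never meets $D^r$ for some $r$, and later steps do not change it. By (A1) it eventually leaves $N$ forever. It then follows the nominal field and converges to $G_k$.

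It remains to extend the field across $Z$. Take a locally finite partition of unity $\{\xi_a\}_{a\ge0}$ on $\mathcal X\setminus Z$. Choose $\xi_0$ supported off $N$ and equal to one outside a compact subset of $U$, and let the other $\xi_a$ have compact support in $U\setminus Z$. Choose $\varepsilon_a>0$ so that

$$\varepsilon_a\|M^\infty\|\le1\ \text{ on }\operatorname{supp}\xi_a,\qquad\|\varepsilon_a\xi_aM^\infty\|_{C^a}\le2^{-a}.$$

Define

$$M=\Big(\xi_0+\sum_{a\ge1}\varepsilon_a\xi_a\Big)M^\infty\ \text{ off }Z,\qquad M=0\ \text{ on }Z.\tag{12}$$

This field is smooth and has properties 1 and 2. Off $Z$ it only reparametrizes trajectories by a positive factor, so those just shown to converge still converge.

Finally, all trajectories are bounded, because the function in (F2) decreases outside $U$. Every point of $\mathcal O$ is an equilibrium, so by uniqueness no trajectory from $\mathcal C$ reaches it. ∎

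### C.2 Proof of Theorem 5.2

For $p\ge3$, we can maintain the additional property that each $M^r$ is defined and $GL^+(p)$-valued on all of $\mathcal X$, with $M^r=I$ outside $N$.

Indeed, in Step 2 the homotopy class of $M^{-1}\widetilde M$, relative to the ends of the box, lies in $\pi_1(GL^+(p))=\mathbb Z/2$. The fiber used there is a coset of a subgroup whose inclusion in $GL^+(p)$ is homotopy equivalent to $SO(p-1)\hookrightarrow SO(p)$. This inclusion is surjective on fundamental groups for $p\ge3$. Inserting a loop in the fiber therefore makes the class trivial without changing $b$.

The first factor in (10) is homotopic to $I$ relative to the ends, by moving $\mu$ to one. So $M'$ can be joined smoothly to $M$ in a thin shell around each tunnel, without any change on $R$. The same is possible around each ball, because balls are contractible and $GL^+(p)$ is connected.

Choose $r_0\ge1$ so that $A$ lies in the ball of radius $r_0$ and $2^{1-r_0}<\delta$. Stop after every index has been treated $n+1$ times from step $r_0$ onward.

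Fix $k\in\Theta_j$. Exclude $D^{r_0}\setminus\mathcal O$ and the exceptional sets for $k$ at these later steps of type $j$. Their total volume is less than $2^{1-r_0}$. Every remaining trajectory from $A\cap\mathcal C$ is live, since it cannot be served $n+1$ times.

Apply (12) to the final field, with $\mathcal O$ in place of $Z$. The resulting matrix is invertible on $\mathcal C$, so the closed loop has exactly the nominal equilibria there. These lie in $G_k$. Safety follows as before. ∎

### C.3 Proof of Corollaries 5.3 and 5.4

**The zone.** Suppose the complement $\mathcal C$ of a compact set $\mathcal O$ in a Euclidean space is connected. The Mayer–Vietoris sequence for the cover $\{U,\mathcal C\}$ shows that

$$H_0(U\setminus\mathcal O)\longrightarrow H_0(U)\oplus H_0(\mathcal C)$$

is injective. Distinct components of $U\setminus\mathcal O$ therefore lie in distinct components of $U$. This is Assumption 3.2, and it is preserved under taking the product with a circle.

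**The family.** Let $f,f'$ be analytic fields in dimension at least two, with globally asymptotically stable equilibria $x^*,x'^*$. Suppose they are dependent on an open set. Then $f\wedge f'$ vanishes identically. On the connected complement of the two goals, $f'/\|f'\|=\pm f/\|f\|$ with a constant sign.

If the goals differed, some linear functional would be positive on $f'$ throughout a punctured neighborhood of $x'^*$. A nearby trajectory starting at a larger value of that functional than $x'^*$ could not both stay nearby and converge, contradicting asymptotic stability. So the goals agree.

The negative sign is also impossible. Reversing a trajectory that converges to the goal would produce one that leaves it, contradicting stability. Assumption 3.3(b) follows, and Corollary 5.3 is proved.

**The differential drive.** For (4), the bracket $[g_1,g_2]=(\sin\theta,-\cos\theta,0)^\top$ completes a basis with $g_1$ and $g_2$. Under $k=P(\theta)^{-1}f(y)$ we have $\dot y=f(y)$, so the goal position times the heading circle is globally asymptotically stable. Since $P(\theta)$ is invertible, Assumption 3.3(b) is inherited from the planar family. ∎

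## Appendix D. Supplementary Proof of the Planar Obstruction

We prove Theorem 6.1, writing $(x,y)$ for the planar coordinates.

**The two policies.** Choose a bounded smooth function $v$ that is positive outside $\operatorname{int}\mathcal O$. Make it so negative inside $\mathcal O$ that the solution of $y'=v(x,y)$ through $(-1,\tfrac12)$ satisfies $y(1)<-\tfrac12$.

Let $J(x,y)$ be the value at abscissa $1$ of the solution through $(x,y)$. Then $\partial_yJ>0$, and

$$c=\frac{J(1,-\tfrac12)-J(-1,\tfrac12)}{2\pi}>0.$$

The map

$$\Xi(x,y)=e^{J(x,y)-cx}(\sin x,\cos x)$$

is an orientation-preserving embedding of the strip $|x|<\pi$. It carries the field $(1,v)$ to the stable linear focus $F(X,Y)=(Y-cX,\,-X-cY)$. By (F5), its restriction to the closed disc of radius $2$ extends to a diffeomorphism of the plane. Let $f_1$ be the pullback of $F$ by this diffeomorphism.

The field $f_1$ has a globally asymptotically stable equilibrium and two further properties.

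- **(P1)** Both components of $f_1$ are positive on $\overline U\setminus\operatorname{int}\mathcal O$.
- **(P2)** A trajectory arc $\Gamma$ outside $U$ joins a point $z_R$ on the lower half of the right side of $U$ to a point $z_L$ on the upper half of the left side. Together with the boundary path from $z_L$ along the bottom to $z_R$, it bounds a closed disc $\Delta$. This disc contains the goal in its interior and is disjoint from $U$.

For (P2), take $z_R=(1,-\tfrac12)$. Under $\Xi$, its trajectory runs from angle $1$ to angle $2\pi-1$. By the choice of $c$, it ends at the image of $z_L=(-1,\tfrac12)$. The resulting closed curve winds once around the origin, and the image of $U$ lies radially outside it.

Both properties persist under small $C^1$ perturbations of the field, because the crossings at $z_R$ and $z_L$ are transverse. Approximating the diffeomorphism by an analytic one, as in (F5), makes $f_1$ analytic and preserves its global stability.

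Let $f_2$ be the mirror image of $f_1$ in the horizontal axis. By (P1),

$$\det(f_1,f_2)<0\quad\text{on }\overline U\setminus\operatorname{int}\mathcal O.\tag{13}$$

**Two forced crossings.** Suppose a safe and live trajectory of $Mf_1$ starts outside $\Delta\cup\overline U$. Consider its first contact with $\Delta$.

Outside $U$, and on $\partial U$ by continuity, the field equals $f_1$. By uniqueness, the first contact cannot lie on $\Gamma\setminus\{z_R\}$. By (P1), it cannot lie on the bottom of $U$, or on the left side below $z_L$, since a trajectory through such a point comes from $\Delta$.

The first contact therefore lies on the right side, at or below $z_R$, and the trajectory arrives from within $U$. Its last previous entry into $U$ was outside $\Delta$. By (P1), that entry was on the left side above $z_L$.

The trajectory thus contains a simple arc $\gamma_1$, with interior in $U\setminus\mathcal O$, running from the **upper left** side to the **lower right** side. By symmetry, a distant safe and live trajectory of $Mf_2$ contains an arc $\gamma_2$ in $U$ running from the **lower left** side to the **upper right** side.

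**The contradiction.** Suppose both arcs exist. The arc $\gamma_1$ divides the square into a lower and an upper part, and $\gamma_2$ passes from the lower part to the upper part. Along $\gamma_1$, however, (13) gives

$$\det(Mf_1,Mf_2)=\det M\,\det(f_1,f_2)\le0.$$

Since $Mf_1$ is the nonzero tangent of $\gamma_1$, the field $Mf_2$ is everywhere tangent to that arc or points toward its lower side. By (F4), $\gamma_2$ cannot cross it upward. Hence one of the two policies has no safe and live trajectory from outside a compact set. ∎
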